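# A square-root law for learning unitaries that do not scramble

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scramblers induce barren plateaus, even for local cost functions. We prove a converse that assumes nothing about circuits, Hamiltonians or geometry. Let $G$ bound the total growth in size of the single-qubit Pauli operators under an $n$-qubit unitary. This growth is fixed by the average out-of-time-ordered correlator, and is of order $n^2$ for a Haar random unitary. For $n\le G\le n^2$, we show that learning this class to a small constant process infidelity takes $\exp[\Theta(\sqrt G\log(en/\sqrt G))]$ queries. The running time obeys the same law if the learner may keep a quantum memory, and this time also suffices to apply the inverse unitary. In this sense, only scramblers can be exponentially hard to learn. For bounded mean operator size the complexity is $2^{\Theta(\sqrt n\log n)}$, while polynomially many queries suffice to reach a small constant local cost. The main tool is a Markov inequality for noncommuting operators, which lets us sew together locally trained circuits whose errors sum to far more than one.

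## 1 Introduction

Learning an unknown unitary is a basic task in quantum machine learning (QML). Without prior knowledge, it takes a number of queries exponential in the number of qubits [1]. In variational models the difficulty shows up as a barren plateau, in which gradients are too small to measure [2]. Local cost functions remove the plateau for some architectures [3], so it is important to know which targets they allow one to learn.

Holmes et al. [4] showed that scrambling targets induce barren plateaus for a global cost function. Garcia, Zhao, Bu and Jaffe [5] showed that the plateau persists for local cost functions when the target is Haar random. They ended by suggesting that integrable dynamics might be learnable because it typically does not scramble. This leads to the question studied here: does the absence of scrambling, by itself, make a unitary learnable?

Known algorithms need more structure than this. They cover unitaries with few gates [6], shallow circuits and their extensions [7–9], and unitaries whose own Pauli expansion is sparse or of low degree [10, 11]. Some scramblers are accessible because they are nearly Clifford [12] or are generated by a generic local Hamiltonian [13]. Local outputs of an arbitrary process can be predicted on random inputs [14], but such predictions do not determine the process.

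The closest work is that of Huang et al. [7], extended in [8, 9]. One learns how each single-qubit Pauli operator evolves and then sews the $n$ pieces together. The errors of the pieces add, so each must be known to error of order $1/n$ or better. A light cone provides this accuracy, but a bound on out-of-time-ordered correlators (OTOCs) does not. It controls only the mean operator size, so truncating at size $D$ may leave an error of order $1/D$ on each qubit. To our knowledge, no $2^{o(n)}$ bound was known under an OTOC assumption alone, even for constant mean operator size.

In Theorem 1, we give a sewing construction that tolerates a large total error $r$, at a cost exponential in roughly $r\log n$. Our main result, Theorem 2, uses it to learn every unitary of total operator growth at most $G$ to process infidelity $\varepsilon\ge1/n$. The number of queries is $(en/\ell)^{O(\ell)}$, where $\ell\approx\sqrt{G/\varepsilon}$. With a quantum memory, this also bounds the running time. The exponent is optimal up to a constant factor when $\varepsilon$ is small and $\ell$ exceeds a constant. Proposition 1 gives the corresponding query complexity for a local figure of merit, which is polynomial for bounded mean operator size and constant error.

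## 2 Main results

### 2.1 Operator growth and local cost functions

Let $\tau$ be the normalized trace, $\|X\|_2^2=\tau(X^\dagger X)$, and $\|X\|$ the operator norm. Let $P^0=I,P^1,P^2,P^3$ be the Pauli matrices, with a subscript indicating the qubit. The size $|Q|$ of a Pauli string $Q$ is its number of non-identity factors. There are

$$L(D)=\sum_{i\le D}\binom ni3^i$$

strings of size at most $D$. For $1\le\ell\le n$ and any constant $c$, both $n$ and $L(c\ell)$ are at most $(en/\ell)^{O(\ell)}$.

For an $n$-qubit unitary $U$, write

$$A_j^a=U^\dagger P_j^aU=\sum_Qc_j^a(Q)\,Q,\qquad \mu_j(m)=\frac13\sum_{a=1}^3\sum_{|Q|=m}c_j^a(Q)^2 .$$

The coefficients are real, and $\mu_j$ is a probability distribution on $\{1,\dots,n\}$. It is the operator size distribution [15] of output qubit $j$. Define the *growth* and the *tail weight* of $U$ by

$$\mathcal G(U)=\sum_{j=1}^n\sum_m(m-1)\mu_j(m),\qquad w(D)=\sum_{j=1}^n\sum_{m>D}\mu_j(m).$$

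Markov's inequality gives

$$w(D)\le\mathcal G(U)/D,\qquad w(n)=0. \tag{1}$$

The growth is a summed version of the Pauli growth used to quantify scrambling in [16]. It is determined by the average OTOC:

$$\overline F(U)\equiv\frac1{9n^2}\sum_{j,k=1}^n\sum_{a,b=1}^3\tau\big(A_j^aP_k^bA_j^aP_k^b\big)=1-\frac{4(\mathcal G(U)+n)}{3n^2}. \tag{2}$$

Single-qubit gates and permutations of the qubits have zero growth. Bounded mean operator size means $\mathcal G=O(n)$. A Haar random unitary has $\mathcal G\approx3n^2/4$.

We train each output qubit separately, with the ansatz and local cost function

$$B_j^a=\sum_{|Q|\le D}\theta_j^a(Q)\,Q,\qquad C_j=\frac13\sum_{a=1}^3\|B_j^a-A_j^a\|_2^2 . \tag{3}$$

This cost is a convex quadratic in the real parameters $\theta$. At $\theta=0$, its squared gradient norm is $\frac43\sum_{m\le D}\mu_j(m)$. For a Haar random target and fixed $D$ this is exponentially small, in agreement with [5]. It is of order one when $D$ is at least twice the mean size. Training amounts to the low-degree algorithm of [17].

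**Lemma 1.** *Let $0<\varepsilon<1$. With $O(n^2L(D)^2/\varepsilon)$ queries to $U$, one can find parameters in $[-1,1]$ such that*

$$\mathbb E\sum_jC_j\le w(D)+\varepsilon/8 .$$

*Each query uses a product input state and measures one output qubit.*

When $\mathcal G$ is of order $n$, we will take $D$ of order $\sqrt n$. The total error $\sum_jC_j$ can then be of order $\sqrt n$.

### 2.2 Sewing architecture

We use three $n$-qubit registers, called in, out and ref. Let $|\Phi\rangle$ be the normalized maximally entangled state of two registers. Put $|X\rangle=(X\otimes I)|\Phi\rangle$, so that $\langle X|Y\rangle=\tau(X^\dagger Y)$. One query prepares the Choi state $|U\rangle$.

On the register in and one extra qubit $q$, define

$$S_j=\frac12\Big(I+\sum_{a=1}^3A_j^a\otimes P^a\Big),\qquad F_j=\frac12\Big(I+\sum_{a=1}^3B_j^a\otimes P^a\Big),\qquad R_j=e^{i\pi(I-F_j)/2}.$$

The unitary $S_j=U^\dagger\,\mathrm{SWAP}_{j,q}\,U$ moves the $j$-th output of $U$ onto $q$. Multiplying these swaps for all $j$ is the sewing identity of [7, 18]. The unitary $R_j$ is our trained substitute for $S_j$. It defines a unital completely positive map $\mathcal E_j$, and an operator $W_j$ on in and the $j$-th qubit of out:

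$$\mathcal E_j(P)=\frac12\mathrm{Tr}_q\big[R_j^\dagger(I\otimes P)R_j\big],\qquad W_j=\frac12\sum_{a=0}^3\mathcal E_j(P^a)\otimes P_j^a .$$

We replace the plain product $W_1\cdots W_n$ by a sum in which fewer than $M$ of the factors are allowed to fail:

$$W=\sum_{J\subseteq[n],\ |J|<M}\Big(1-\frac{|J|}M\Big)V_1^J\cdots V_n^J,\qquad V_j^J=\begin{cases}W_j,&j\notin J,\\ 2I-W_j,&j\in J.\end{cases} \tag{4}$$

Supplying a Choi vector on out and ref, and projecting in and ref onto $|\Phi\rangle$, leaves an operator from in to out:

$$\mathcal K(X)=\langle\Phi|_{\rm in,ref}\;W\;|X\rangle_{\rm out,ref}. \tag{5}$$

We regard $\mathcal K$ as a linear operator on the space of Choi vectors. The following inequality explains the choice (4).

**Lemma 2.** *Let $0\le h_1,\dots,h_n\le I$ be operators on a Hilbert space, not necessarily commuting. Define $K_i$ by*

$$(I-h_n+zh_n)\cdots(I-h_1+zh_1)=\sum_{i\ge0}z^iK_i .$$

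*For every vector $v$ and every integer $M\ge1$,*

$$\Big\|v-\sum_{i<M}\Big(1-\frac iM\Big)K_iv\Big\|^2\le\frac1M\sum_j\langle v|h_j|v\rangle .$$

For commuting projectors, $K_i$ projects onto the event that exactly $i$ tests fail, and the lemma is a form of Markov's inequality. For projectors and $M=1$, it is the vector form of the quantum union bound [19, 20].

**Theorem 1.** *Let $U$ be any unitary, and let the $B_j^a$ be any Hermitian operators, with costs $C_j$. For every integer $M\ge1$,*

$$\|\mathcal K(U)-U\|_2^2\le\frac3M\sum_jC_j,\qquad \|\mathcal K\|_{\rm HS}\le\|W\|\le L(M).$$

*Here $\|\cdot\|_{\rm HS}$ is the unnormalized Hilbert–Schmidt norm on the $4^n$-dimensional space of Choi vectors.*

Local training therefore yields a known filter that nearly preserves $|U\rangle$ and has effective rank at most $L(M)^2$. The filter also comes with a circuit.

### 2.3 Learning unitaries that do not scramble

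A *learner* queries $U$ and ends with a finite memory, which may be classical or quantum. It then acts on this memory and a fresh $n$-qubit input, without further queries. This is the storage and retrieval model of [21]. The result is a channel $\mathcal N$, which we assess by its process infidelity,

$$C_{\rm glob}=1-\langle U|(\mathcal N\otimes\mathrm{id})(|\Phi\rangle\langle\Phi|)|U\rangle .$$

Up to a factor $1+2^{-n}$, this is the infidelity averaged over Haar random inputs. Some averaging is necessary: the reflections $I-2|x\rangle\langle x|$ have exponentially small growth, yet finding $x$ is unstructured search.

**Theorem 2.** *Let $1/n\le\varepsilon\le1/100$ and $G>0$, and put*

$$\ell=\min\big\{n,\lceil\sqrt{G/\varepsilon}\,\rceil\big\}.$$

*Consider the class of all $n$-qubit unitaries with $\mathcal G(U)\le G$.*

*(a) A learner with $(en/\ell)^{O(\ell)}$ copies of $|U\rangle$ and total running time $(en/\ell)^{O(\ell)}$ achieves $C_{\rm glob}\le\varepsilon$. Its memory is quantum and is consumed by one application. The same resources suffice to apply $U^\dagger$ to the same accuracy.*

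*(b) A learner with $(en/\ell)^{O(\ell)}$ copies of $|U\rangle$ outputs a classical description of a unitary with expected cost $C_{\rm glob}\le\varepsilon$. Its classical post-processing need not be efficient.*

*(c) If $\ell\ge42$, every learner that achieves $C_{\rm glob}\le\varepsilon$ on the whole class makes $(en/\ell)^{\Omega(\ell)}$ queries. This holds even with a quantum memory and adaptive, controlled queries to $U$ and $U^\dagger$.*

*All implied constants are absolute.*

The square root comes from balancing two costs. Training up to size $D$ costs a power of $L(D)$ and leaves total error about $G/D$. Filtering out this error costs a power of $L(M)$, with $M$ of order $G/(\varepsilon D)$. The two costs meet at $D\approx\sqrt{G/\varepsilon}$.

**Corollary 1.** *Fix $\varepsilon\le1/100$. The class $\mathcal G(U)\le G(n)$ can be learned to cost $\varepsilon$ with $2^{o(n)}$ queries if and only if $G(n)=o(n^2)$. In particular, a family of unitaries whose average OTOC tends uniformly to one can be learned and inverted in time $2^{o(n)}$, using a quantum memory.*

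**Corollary 2.** *Fix $\varepsilon\le1/100$ and $s>0$. Learning the class $\mathcal G(U)\le sn$ to cost $\varepsilon$ takes $2^{\Theta(\sqrt n\log n)}$ queries.*

Both corollaries follow by substituting into Theorem 2 and using Eq. (2). The absence of scrambling thus rules out exponential hardness, but it does not make global learning polynomial. The hard unitaries in part (c) are generated by commuting many-body terms and conserve every $P_j^3$.

Parts (a) and (b) use the growth only through the condition $w(\ell)\le\varepsilon\ell$, so lighter tails give faster algorithms. For example, if $\sum_{j,m}m^p\mu_j(m)\le bn$, one may take $\ell=\min\{n,\lceil(bn/\varepsilon)^{1/(p+1)}\rceil\}$.

### 2.4 Learning local properties

One may instead ask only that the learned channel reproduce a typical output qubit. We measure this with a variant of the local Hilbert–Schmidt cost [22],

$$C_{\rm loc}=\frac1{3n}\sum_{j=1}^n\sum_{a=1}^3\big\|\mathcal N^\dagger(P_j^a)-A_j^a\big\|_2^2 .$$

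**Proposition 1.** *Let $1/n\le\varepsilon\le1/100$, $G>0$ and $k=\min\{n,\lceil G/(\varepsilon n)\rceil\}$. For the class $\mathcal G(U)\le G$, a unitary with expected cost $C_{\rm loc}\le\varepsilon$ can be found from $(en/k)^{O(k)}$ queries. Each query uses a product input and measures one output qubit. If $k\ge228$, then $(en/k)^{\Omega(k)}$ queries are necessary, even for the learners of Theorem 2(c).*

For bounded mean operator size and constant $\varepsilon$, polynomially many local measurements therefore suffice. The proposition does not bound the time needed to turn them into a unitary.

## 3 Conclusion

We have shown that one number, the average OTOC, bounds the cost of learning any unitary in process fidelity. Over the class of unitaries with a given growth, the exponent is optimal up to a constant factor. This gives a converse to the no-go results for scramblers: unless a constant fraction of the operator weight reaches extensive size, the cost of learning to constant accuracy is subexponential.

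Two questions remain open. Can the quantum memory in Theorem 2(a) be replaced by a classically described circuit of comparable size? For bounded mean operator size, can the local cost in Proposition 1 be reached in polynomial time, and not only with polynomially many queries?

---

The appendices contain the proofs in the order of the statements. The upper and lower bounds of Theorem 2 are treated separately, in appendices D and E.

## A Proof of Lemma 1 and Eq. (2)

Prepare a uniformly random element of a product eigenbasis of $Q$, apply $U$, and measure $P_j^a$. Multiply the outcome by the eigenvalue of the input. The result is a $\pm1$ variable with mean $\tau(QA_j^a)=c_j^a(Q)$. Measuring $P_j^a\otimes Q^T$ on $|U\rangle$ gives the same variable, so copies of the Choi state also suffice.

Let $\theta_j^a(Q)$ be the average of $m=\lceil8nL(D)/\varepsilon\rceil$ samples. Its variance is at most $1/m$. Since the Pauli strings are orthonormal,

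$$\mathbb E\sum_jC_j=w(D)+\frac13\sum_{j,a}\sum_{|Q|\le D}\mathrm{Var}\,\theta_j^a(Q)\le w(D)+\frac{nL(D)}m .$$

The number of queries is $3nL(D)m$. This proves the lemma.

For Eq. (2), note that $\sum_{b=1}^3\tau(QP_k^bQ'P_k^b)$ vanishes for $Q\ne Q'$. For $Q=Q'$ it equals $3$ if $Q$ is the identity on qubit $k$, and $-1$ otherwise. Hence

$$\sum_{k,b}\tau(A_j^aP_k^bA_j^aP_k^b)=3n-4\sum_Q|Q|\,c_j^a(Q)^2 .$$

Summing over $j$ and $a$ gives $9n^2-12(\mathcal G+n)$. ∎

## B Proof of Lemma 2

Let $K_i^{(j)}$ be the coefficient of $z^i$ in $(I-h_j+zh_j)\cdots(I-h_1+zh_1)$. For $m\ge-1$, define the tails

$$t_m^{(j)}=\sum_{i>m}K_i^{(j)}v .$$

Setting $z=1$ shows that $t_{-1}^{(j)}=v$. For $m\ge0$ we have $t_m^{(0)}=0$ and

$$t_m^{(j)}=(I-h_j)\,t_m^{(j-1)}+h_j\,t_{m-1}^{(j-1)} .$$

For $0\le h\le I$ and any vectors $x,y$,

$$\langle x|(I-h)|x\rangle+\langle y|h|y\rangle-\|(I-h)x+hy\|^2=\langle x-y|\,h(I-h)\,|x-y\rangle\ge0 .$$

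Apply this to the recursion and sum over $m\ge0$. Only finitely many terms are nonzero. The terms containing $h_j$ telescope, leaving the one with $t_{-1}^{(j-1)}=v$:

$$\sum_{m\ge0}\|t_m^{(j)}\|^2\le\sum_{m\ge0}\|t_m^{(j-1)}\|^2+\langle v|h_j|v\rangle .$$

By induction, $\sum_{m\ge0}\|t_m^{(n)}\|^2\le\sum_j\langle v|h_j|v\rangle$. Finally,

$$v-\sum_{i<M}\Big(1-\frac iM\Big)K_iv=\frac1M\sum_{m=0}^{M-1}t_m^{(n)} ,$$

and the lemma follows from convexity of the squared norm. ∎

## C Proof of Theorem 1

### C.1 The local tests

Define operators on the space of Choi vectors by

$$\Gamma_j(X)=\frac14\sum_{a=0}^3P_j^a\,X\,\mathcal E_j(P^a),\qquad h_j=I-\Gamma_j .$$

Since $|PXB\rangle=(P\otimes B^T)|X\rangle$, we have $\Gamma_j=\frac14\sum_aP_j^a\otimes\mathcal E_j(P^a)^T$. This operator is obtained from the Bell projector $\frac14\sum_aP^a\otimes(P^a)^T$ by applying the map $N\mapsto\mathcal E_j(N^T)^T$ to the second factor. That map is unital and completely positive. Therefore $0\le\Gamma_j\le I$, and so $0\le h_j\le I$.

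We next bound $\langle U|h_j|U\rangle$. Orthonormality gives $\|F_j-S_j\|_2^2=\frac34C_j$. The eigenvalues of $S_j$ are $\pm1$, so $S_j=e^{i\pi(I-S_j)/2}$. Duhamel's formula gives $\|e^{iH}-e^{iH'}\|_2\le\|H-H'\|_2$ for Hermitian $H,H'$, and hence

$$\|R_j-S_j\|_2^2\le\frac{3\pi^2}{16}C_j .$$

For $a\ne0$, both $R_j^\dagger(I\otimes P^a)R_j$ and $S_j(I\otimes P^a)S_j=A_j^a\otimes I$ are Hermitian unitaries. Their distance in $\|\cdot\|_2$ is at most $2\|R_j-S_j\|_2$, and their inner product is $\tau(A_j^a\,\mathcal E_j(P^a))$. Thus

$$1-\tau\big(A_j^a\,\mathcal E_j(P^a)\big)\le2\|R_j-S_j\|_2^2\le\frac{3\pi^2}8C_j .$$

It follows that

$$\langle U|h_j|U\rangle=\frac14\sum_{a=1}^3\Big[1-\tau\big(A_j^a\,\mathcal E_j(P^a)\big)\Big]\le\frac{9\pi^2}{32}C_j\le3C_j . \tag{6}$$

### C.2 The error of the filter

For $B$ acting on in and $P$ acting on out, direct contraction gives

$$\langle\Phi|_{\rm in,ref}\,(B\otimes P)\,|X\rangle_{\rm out,ref}=2^{-n}PXB . \tag{7}$$

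Consider any operators $V_j=\sum_aN_j^a\otimes P_j^a$. Put $\mathcal V_j(X)=\frac12\sum_aP_j^aXN_j^a$. Pauli operators on different qubits commute, so Eq. (7) yields

$$\langle\Phi|\,V_1\cdots V_n\,|X\rangle=2^{-n}\sum_{a_1,\dots,a_n}P_1^{a_1}\cdots P_n^{a_n}\,X\,N_1^{a_1}\cdots N_n^{a_n}=(\mathcal V_n\circ\cdots\circ\mathcal V_1)(X).$$

The choice $V_j=W_j$ gives $\mathcal V_j=I-h_j$. The choice $V_j=2I-W_j$ gives $\mathcal V_j=h_j$. In the notation of Lemma 2, Eqs. (4) and (5) therefore say that

$$\mathcal K=\sum_{i<M}\Big(1-\frac iM\Big)K_i .$$

Lemma 2 with $v=|U\rangle$, together with Ineq. (6), proves the first claim.

### C.3 The norm of the filter

Place $q$ in a Bell state with a further qubit. Since $\mathrm{SWAP}=\frac12\sum_aP^a\otimes P^a$,

$$W_j=\langle\mathrm{Bell}|\;R_j^\dagger\,\mathrm{SWAP}_{q,\,\mathrm{out}_j}\,R_j\;|\mathrm{Bell}\rangle . \tag{8}$$

So $W_j$ is a block of a unitary, and $\|W_j\|\le1$. Expand each factor $2I-W_j$ in Eq. (4) as $I+I-W_j$. This writes $W$ as a sum of at most $L(M)$ ordered products of distinct $W_j$, with coefficients in $[-1,1]$. Hence $\|W\|\le L(M)$.

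Now expand $W=\sum_{Q,P}w_{QP}\,Q\otimes P$ in Pauli strings. By Eq. (7), $\mathcal K=2^{-n}\sum w_{QP}\,P\otimes Q^T$. The operators $2^{-n}P\otimes Q^T$ are orthonormal in the Hilbert–Schmidt inner product, so

$$\|\mathcal K\|_{\rm HS}^2=\sum|w_{QP}|^2=\|W\|_2^2\le\|W\|^2 .\qquad∎$$

## D Proof of Theorem 2: upper bounds

Run Lemma 1 with $D=\ell$. By Eq. (1), $w(\ell)\le\varepsilon\ell$, so $\mathbb E\sum_jC_j\le2\varepsilon\ell$. Set

$$M=240\ell,\qquad\Lambda=L(M),\qquad Y=\mathcal K(U),\qquad\xi=\|Y-U\|_2^2 .$$

Theorem 1 gives

$$\mathbb E\,\xi\le\varepsilon/40 . \tag{9}$$

Each of $n$, $1/\varepsilon$ and $L(\ell)$ is at most $\Lambda$, and $\Lambda\le(en/\ell)^{O(\ell)}$. It therefore suffices to use $\mathrm{poly}(\Lambda)$ resources.

### D.1 Quantum memory

We use two known tools.

*Singular value transformation* [23]. Let $\mathsf W$ be a unitary and $\Pi,\Pi'$ projectors, with singular value decomposition $\Pi'\mathsf W\Pi=\sum_i\sigma_i|l_i\rangle\langle r_i|$. For $0<\delta,\eta<1/2$, there is a real odd polynomial $p$ with $|p|\le1$ on $[-1,1]$ and $p\ge1-\eta$ on $[\delta,1]$, and a circuit whose corresponding block is $\sum_ip(\sigma_i)|l_i\rangle\langle r_i|$. The circuit has $O(1)$ extra qubits. It makes $O(\delta^{-1}\log(1/\eta))$ uses of $\mathsf W$, $\mathsf W^\dagger$, one- and two-qubit gates, and NOT gates controlled on $\Pi$ or $\Pi'$.

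*Density matrix exponentiation* [24]. Given $O(1/\zeta)$ copies of an $m$-qubit state $\rho$, one can apply $e^{i\pi\rho}$ to diamond-norm error $\zeta$ with $\mathrm{poly}(m,1/\zeta)$ gates.

**Step 1: a circuit containing $Y$.** Give each $j$ its own Bell pair in Eq. (8). Every ordered product of distinct $W_j$ is then a block of a known circuit. Apply the linear combination of unitaries method [25] to the sum in appendix C.3. This gives a circuit $\mathsf W$ with $\langle0|\mathsf W|0\rangle=W/\Lambda$, where $|0\rangle$ is a state of the work qubits. It uses $\mathrm{poly}(\Lambda)$ elementary gates and controlled applications of $R_j$ and $R_j^\dagger$. Define

$$\Pi=I_{\rm in}\otimes|U\rangle\langle U|_{\rm out,ref}\otimes|0\rangle\langle0|,\qquad\Pi'=|\Phi\rangle\langle\Phi|_{\rm in,ref}\otimes I_{\rm out}\otimes|0\rangle\langle0| .$$

Identify their ranges with the registers in and out, respectively. By Eq. (5), $\Pi'\mathsf W\Pi=Y/\Lambda$.

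**Step 2: amplification.** Write $Y=V|Y|$ with $V$ unitary. Singular value transformation with $\delta=1/(2\Lambda)$ and $\eta=\varepsilon/8$ gives a circuit with block $Z=V\,p(|Y|/\Lambda)$.

Since $\mathrm{Re}\,\tau(U^\dagger Y)\le\tau(|Y|)$, we have

$$\|Y-V\|_2^2=\big\||Y|-I\big\|_2^2\le\xi .$$

Consequently $\|V-U\|_2^2\le4\xi$, and at most a fraction $4\xi$ of the singular values of $Y$ are below $1/2$. The operator $I-p(|Y|/\Lambda)$ lies between $0$ and $2I$, so its normalized trace is at most $\eta+8\xi$. Therefore

$$\mathrm{Re}\,\tau(U^\dagger Z)\ge\mathrm{Re}\,\tau(U^\dagger V)-\eta-8\xi\ge1-10\xi-\eta .$$

Run the circuit on the input and one copy of $|U\rangle$, and keep only the register out. The resulting channel has $Z$ as a Kraus operator. The other Kraus operators contribute nonnegatively to the fidelity. The infidelity is thus at most

$$1-|\tau(U^\dagger Z)|^2\le20\xi+2\eta .$$

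By Ineq. (9), its expectation is at most $3\varepsilon/4$.

To apply $U^\dagger$, place the input in out, prepare $|\Phi\rangle$ on in and ref, run the circuit backwards, and keep in. This channel has $Z^\dagger$ as a Kraus operator, so the same bound holds.

**Step 3: implementing the gates.** The only gate without a classical description is the NOT controlled on $\Pi$. It equals $I_{\rm in}\otimes e^{i\pi\rho}$, where

$$\rho=|U\rangle\langle U|\otimes|0\rangle\langle0|\otimes|-\rangle\langle-| .$$

Density matrix exponentiation implements it from stored copies of $|U\rangle$. Each $R_j$ is generated by a known sum of $O(L(\ell))$ Pauli strings with bounded coefficients, so a product formula implements it to error $\zeta$ with $\mathrm{poly}(\Lambda,1/\zeta)$ gates.

The circuit contains $\mathrm{poly}(\Lambda)$ such operations. Choosing $\zeta=1/\mathrm{poly}(\Lambda)$ keeps their total error below $\varepsilon/4$. This proves part (a).

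### D.2 Classical description

Let $N=4^n$. Measure a copy of $|U\rangle$ in a uniformly random Clifford basis, and call the observed vector $|s\rangle$. The classical shadow $(N+1)|s\rangle\langle s|-I$ has mean $|U\rangle\langle U|$ [26]. Hence

$$E=\mathcal K\big[(N+1)|s\rangle\langle s|-I\big]\mathcal K^\dagger$$

has mean $|Y\rangle\langle Y|$.

Put $H=\mathcal K^\dagger\mathcal K$, so that $\mathrm{Tr}\,H\le\Lambda^2$ by Theorem 1. The constant term in $E$ does not affect its variance. Since the Clifford group is a 3-design [27],

$$\mathbb E\big\|E-|Y\rangle\langle Y|\big\|_{\rm HS}^2\le(N+1)^2N\int_{\rm Haar}ds\,|\langle s|U\rangle|^2\langle s|H|s\rangle^2\le\frac{6(N+1)}{N+2}(\mathrm{Tr}\,H)^2\le6\Lambda^4 .$$

Here the integral is a sum over six permutations, divided by $N(N+1)(N+2)$, and each term is at most $(\mathrm{Tr}\,H)^2$.

Let $\overline E$ be the average of $T=\lceil24\Lambda^4/\varepsilon\rceil$ samples. Output a unitary $\widehat U$ that minimizes $\|\overline E-|\widehat U\rangle\langle\widehat U|\|_{\rm HS}$. The triangle inequality gives

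$$C_{\rm glob}=\tfrac12\big\||\widehat U\rangle\langle\widehat U|-|U\rangle\langle U|\big\|_{\rm HS}^2\le2\big\|\overline E-|U\rangle\langle U|\big\|_{\rm HS}^2 .$$

If $\xi\le1$, then $\||Y\rangle\langle Y|-|U\rangle\langle U|\|_{\rm HS}\le(1+\|Y\|_2)\sqrt\xi\le3\sqrt\xi$. Given the training data, the expected cost is then at most $18\xi+12\Lambda^4/T$. This bound is trivially true when $\xi>1$. By Ineq. (9), its expectation is below $\varepsilon$, which proves part (b). ∎

## E Proof of Theorem 2: lower bound

### E.1 A family of weak scramblers

Let $3\le d\le n/2$ and $\nu=\binom nd$. Let $g=(g_J)$ consist of independent standard Gaussians, indexed by the $d$-element subsets of $[n]$. For a scale $\beta>0$, define

$$U_g=e^{i\varphi},\qquad\varphi=\frac\beta{\sqrt\nu}\sum_Jg_JZ_J,\qquad Z_J=\prod_{j\in J}P_j^3 .$$

We view diagonal operators as functions of $x\in\{0,1\}^n$. Let $\varphi_j$ collect the terms with $j\in J$, and let $\varphi_{jk}$ collect those with $j,k\in J$.

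We have $A_j^3=P_j^3$, and $A_j^a=P_j^ae^{2i\varphi_j}$ for $a=1,2$. In the latter case, every Pauli string that occurs is non-trivial on qubit $j$. The weight of the strings that are non-trivial on a qubit $k\ne j$ is

$$\tfrac14\big\|e^{2i\varphi_j}-P_k^1e^{2i\varphi_j}P_k^1\big\|_2^2\le4\|\varphi_{jk}\|_2^2 .$$

Summing over $j\ne k$ gives $\mathcal G(U_g)\le\frac83d(d-1)\beta^2\|g\|^2/\nu$. Call $g$ *good* if $\|g\|^2\le2\nu$. For good $g$,

$$\mathcal G(U_g)\le6d^2\beta^2 . \tag{10}$$

The assumption on $\varepsilon$ implies $n\ge100$, so $\nu\ge\binom n3\ge n^{5/2}$. By Chebyshev's inequality, $g$ fails to be good with probability at most $2/\nu\le\varepsilon/4$.

### E.2 A bound on the memory

Let $\rho_g$ be the learner's memory after $T$ queries to $U_g$. Put $\alpha=5\sqrt\varepsilon\le1/2$. The next lemma is a Gaussian version of the usual bound on quantum random access codes.

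**Lemma 3.** *Let $z$ be a random label, independent of $g$. Let $v_z\in\mathbb R^\nu$ satisfy $\|v_z\|^2\le4\alpha^2$ and $\mathbb E\,v_zv_z^T=(2\alpha^2/\nu)I$, and put $\Delta_z=v_z\cdot g$. Let the $f_z$ be linear functionals with $|f_z|\le1$ on all memory states. If*

$$\mathbb E\,|f_z(\rho_g)-e^{i\Delta_z}|^2\le4\varepsilon,$$

*then $T\ge\nu^{1/5}$.*

*Proof.* Let $\chi$ be the mutual information, in nats, between $g$ and the memory. We bound it from both sides.

Each query is a channel on at most $n+2$ qubits, counting a control and a choice between $U_g$ and $U_g^\dagger$. Its Choi state is at most the identity. In the completely positive order, the query is therefore at most $4^{n+2}$ times the completely depolarizing channel. Replacing every query in this way gives $\rho_g\le4^{(n+2)T}\sigma$, for a state $\sigma$ independent of $g$. Thus

$$\chi\le\mathbb E\,D(\rho_g\|\sigma)\le(n+2)\,T\ln4 . \tag{11}$$

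Restrict the memory to the support of $\overline\rho=\mathbb E\rho_g$. Give the Hermitian operators the inner product $(A,B)=\mathrm{Re}\,\mathrm{Tr}(\overline\rho AB)$. Define $H_J$ by requiring

$$(H_J,A)=\mathbb E\big[g_J\,\mathrm{Tr}(A\rho_g)\big]\quad\text{for all Hermitian }A .$$

Measuring $H_J$ gives an outcome $y$ with $\mathbb E[g_Jy]=\mathbb E[y^2]=(H_J,H_J)$. Hence $\mathbb E(g_J-y)^2=1-(H_J,H_J)$. The Gaussian maximizes entropy at fixed variance, so the mutual information between $g_J$ and $y$ is at least

$$-\tfrac12\ln\big[1-(H_J,H_J)\big]\ge\tfrac12(H_J,H_J).$$

The $g_J$ are independent. Holevo's bound and the chain rule therefore give $\sum_J(H_J,H_J)\le2\chi$.

Write $\mathrm{Im}f_z(\rho)=\mathrm{Tr}(O_z\rho)$, where $O_z$ is Hermitian and $\|O_z\|\le1$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[\Delta_z\,\mathrm{Im}f_z(\rho_g)\big]=\mathbb E_z\Big(\sum_Jv_{z,J}H_J,\;O_z\Big)\le\Big[\frac{2\alpha^2}\nu\sum_J(H_J,H_J)\Big]^{1/2}\le2\alpha\sqrt{\chi/\nu}.$$

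For fixed $z$, the variable $\Delta_z$ is Gaussian with variance $u=\|v_z\|^2\le1$. So $\mathbb E_g[\Delta_z\sin\Delta_z]=ue^{-u/2}\ge0.6\,u$. The mean of $u$ is $2\alpha^2$. Using the hypothesis and the Cauchy–Schwarz inequality again,

$$\mathbb E\big[\Delta_z\,\mathrm{Im}f_z(\rho_g)\big]\ge1.2\,\alpha^2-\sqrt{2\alpha^2}\sqrt{4\varepsilon}\ge0.6\,\alpha^2 .$$

The last two displays give $\chi\ge0.09\,\alpha^2\nu\ge2\varepsilon\nu$. With Ineq. (11), we obtain $T\ge\varepsilon\nu/n\ge\nu/n^2\ge\nu^{1/5}$. ∎

### E.3 The global cost

Take $d=\lfloor\ell/14\rfloor\ge3$ and $\beta=\alpha$. By Ineq. (10), every good $g$ satisfies

$$\mathcal G(U_g)\le150\,\varepsilon d^2\le\varepsilon(\ell-1)^2\le G .$$

Let $\mathcal N_\rho$ be the channel that the learner applies with memory $\rho$. It is linear in $\rho$. For a uniformly random pair $z=(x,x')$ of bit strings, set

$$\Delta_z=\varphi(x)-\varphi(x'),\qquad f_z(\rho)=\langle x|\,\mathcal N_\rho(|x\rangle\langle x'|)\,|x'\rangle .$$

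Then $v_{z,J}=\alpha[Z_J(x)-Z_J(x')]/\sqrt\nu$, which meets the conditions of Lemma 3. A Kraus decomposition and the Cauchy–Schwarz inequality give $|f_z|\le1$.

Since $U_g$ is diagonal, $1-C_{\rm glob}=\mathbb E_z[e^{-i\Delta_z}f_z(\rho_g)]$. For good $g$, it follows that

$$\mathbb E_z|f_z(\rho_g)-e^{i\Delta_z}|^2\le2C_{\rm glob}\le2\varepsilon .$$

The remaining $g$ contribute at most $4\cdot\varepsilon/4$ to the average. Lemma 3 applies. Using $\nu\ge(n/d)^d$ and $\ell/28\le d\le\ell/14$, we conclude that

$$T\ge\nu^{1/5}\ge(en/\ell)^{\ell/140}.\qquad∎$$

## F Proof of Proposition 1

For the upper bound, run Lemma 1 with $D=\min\{n,8k\}$. By Eq. (1), $w(D)\le\varepsilon n/8$, so $\mathbb E\sum_jC_j\le\varepsilon n/4$. Output a unitary $V$ that minimizes

$$\sum_{j,a}\|V^\dagger P_j^aV-B_j^a\|_2^2 .$$

The target $U$ is one of the candidates. The triangle inequality therefore gives $C_{\rm loc}\le\frac4n\sum_jC_j$, whose expectation is at most $\varepsilon$.

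For the lower bound, use the family of appendix E.1 with $d=\lfloor k/76\rfloor\ge3$ and $\beta=\alpha\sqrt{n/(2d)}$. By Ineq. (10), every good $g$ satisfies

$$\mathcal G(U_g)\le75\,\varepsilon nd\le\varepsilon n(k-1)\le G .$$

Let $z=(j,x)$ be uniformly random, and let $x^j$ be $x$ with bit $j$ flipped. Set

$$\Delta_z=2\varphi_j(x),\qquad f_z(\rho)=\langle x^j|\,\mathcal N_\rho^\dagger(P_j^1)\,|x\rangle .$$

Then $|f_z|\le1$. Moreover $v_{z,J}=2\beta Z_J(x)/\sqrt\nu$ if $j\in J$, and $v_{z,J}=0$ otherwise. Hence $\|v_z\|^2=2\alpha^2$ and $\mathbb E\,v_zv_z^T=(2\alpha^2/\nu)I$.

We have $\langle x^j|A_j^1|x\rangle=e^{i\Delta_z}$. For good $g$, this gives

$$\mathbb E_z|f_z(\rho_g)-e^{i\Delta_z}|^2\le\frac1n\sum_j\big\|\mathcal N_{\rho_g}^\dagger(P_j^1)-A_j^1\big\|_2^2\le3C_{\rm loc}\le3\varepsilon .$$

The remaining $g$ again contribute at most $\varepsilon$. Lemma 3, together with $k/152\le d\le k/76$, yields $T\ge(en/k)^{k/760}$. ∎
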